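\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\curl}{\nabla\times}

\begin{document}
\title{What does a small rotation do to a pair of symmetric matrices? Short proofs, with an application to errors in the magnetic polarizability tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Ledger, Lionheart and Elgy showed that a small angle between the eigenvector frames of two real symmetric matrices can be approximated using either their commutator or the slack in the Hoffman--Wielandt inequality. We obtain both formulae from a single identity for matrix entries, which needs the rotation only to first order. The proof holds in every dimension, for fixed distinct eigenvalues in decreasing order, and restores a missing factor of two. We also give a short proof of their error theorem for the magnetic polarizability tensor on a truncated domain, assuming, as they do, that the finite element fields converge exponentially. We prove the regularisation bound needed for this, with a constant that is uniform for frequencies bounded away from zero, and we show that the constant cannot in general be uniform down to zero frequency.

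\medskip
\noindent{\bf Keywords:} Riemannian metric, semi-metric, matrix commutator, Hoffman--Wielandt inequality, eddy current, magnetic polarizability tensor.

\noindent{\bf MSC Classification:} 15A42, 15A27, 65N15, 65N30.

\section{Introduction}

Rotational data are commonly compared using the Riemannian metric on the rotation group~\cite{moakher}. When the rotations are the eigenvector frames of two measured symmetric matrices, this requires eigenvectors, which are sensitive to noise if two eigenvalues are close. Metal detection is a case in point. There, a conducting object is described by its complex symmetric magnetic polarizability tensor (MPT)~\cite{spect}, and the angle between the frames of its real and imaginary parts is a feature that does not depend on how the object is oriented.

Ledger, Lionheart and Elgy~\cite{LLE} proposed two semi-metrics that avoid eigenvectors. The central result of their paper, given in Lemmas 3.1, 3.2, 3.4 and 3.5 there, is that each of them recovers a small angle after normalisation. Their proofs treat the two semi-metrics separately, by inserting the Rodrigues formula into traces containing up to four rotation matrices, and evaluate the normalising constants in dimension three. The one statement they label as a theorem, Theorem 5.5, bounds the error in the computed MPT. It rests on a quoted regularisation bound~\cite{LZ}, on assumed exponential convergence of the finite element fields, and on term-by-term expansions of three tensors. In this work, we give shorter proofs of both results.

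The closest earlier approach to the small-angle formulae is through Brockett's function $\tr(\Lambda_AR\Lambda_BR^T)$ of a rotation $R$. Its gradient is a commutator and its Hessian at a critical point involves products of eigenvalue gaps~\cite{brockett,HM,smith}, so the coefficients found below are not new. Our proof needs neither these derivatives nor the Rodrigues formula. We use the orthonormality of the rows of $R$ once, to remove the term in which second-order information about $R$ would be needed. The diagonal of the resulting identity gives one semi-metric and its off-diagonal part gives the other. On the diagonal, this is the observation of Hoffman and Wielandt~\cite{HW} that the squared entries of $R$ form a stochastic matrix.

For the MPT, we note that the three tensors are, up to constants, Gram matrices, so that one elementary inequality covers all three and both sources of error. The underlying use of the Cauchy--Schwarz inequality is that of~\cite{LLE}. So that no difficulty is left in a citation, we also prove the regularisation bound, by the standard coercivity argument (compare~\cite{RS,BLS}).

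Two points in~\cite{LLE} need correction. First, the denominator in their Lemma 3.1 must be doubled. Second, the regularisation constant in their Theorem 5.5 cannot in general be independent of the frequency as this tends to zero, although it is so on any range bounded away from zero.

The paper is arranged as follows. Section~\ref{s:not} fixes notation. Section~\ref{s:met} proves the small-angle formulae, and Section~\ref{s:ex} illustrates them. Section~\ref{s:mpt}, which can be read independently, proves the error theorem. The low-frequency example is in Appendix~\ref{s:app}.

\section{Notation and definitions}\label{s:not}

The following notation is used for matrices, with $n\ge2$.
\begin{itemize}
\item $\langle A,B\rangle=\tr(AB^T)$ and $\|A\|=\langle A,A\rangle^{1/2}$, the Frobenius inner product and norm, and $[A,B]=AB-BA$, the commutator.
\item $A=Q_A^T\Lambda_AQ_A$ and $B=Q_B^T\Lambda_BQ_B$, two real symmetric $n\times n$ matrices, with $Q_A,Q_B\in SO(n)$, $\Lambda_A=\mathrm{diag}(a_1,\ldots,a_n)$ and $\Lambda_B=\mathrm{diag}(b_1,\ldots,b_n)$.
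\item $g_{ij}=(a_i-a_j)(b_i-b_j)$, the products of eigenvalue gaps, with $g_{\min}$ and $g_{\max}$ their least and greatest values over $i<j$.
\end{itemize}
We also use two standard properties.
\begin{itemize}
\item The Frobenius norm is unchanged by orthogonal conjugation.
\item If the $a_i$ and the $b_i$ are both in decreasing order, then $\sum_i(a_i-b_{\sigma(i)})^2$ is minimised over permutations $\sigma$ by the identity (the rearrangement inequality).
\end{itemize}

\section{Metrics and semi-metrics at small angles}\label{s:met}

\subsection{The measures of distance}

Write $R=Q_AQ_B^T=\exp(\theta K)$, where $\theta K$ is a skew-symmetric logarithm of least norm, $\theta\ge0$ and $\sum_{i<j}K_{ij}^2=1$. The Riemannian metric is then $d_R(Q_A,Q_B)=\|\log R\|/\sqrt2=\theta$. Any choice of signs for the eigenvectors is allowed, including the one that minimises $\theta$. The two semi-metrics are
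\begin{equation}
d_E(A,B)=\Big|\,\|A-B\|^2-\min_\sigma\sum_i(a_i-b_{\sigma(i)})^2\Big|,\qquad d_C(A,B)=\|[A,B]\|.
\end{equation}
The first is denoted by $\min_\pm|d_E^\pm(A,B)|$ in~\cite{LLE} (see Remark~\ref{r:pm}). All that we need to know about the exponential is
\begin{equation}\label{e:first}
R_{ij}=\delta_{ij}+\theta K_{ij}+O(\theta^2)\qquad\text{as }\theta\to0 .
\end{equation}
Throughout, the implied constants depend only on $n$, $\Lambda_A$ and $\Lambda_B$, and not on $K$.

\subsection{One identity for both semi-metrics}

\begin{lemma}\label{l:main}
For fixed $\Lambda_A$ and $\Lambda_B$, with the eigenvalues in any order, as $\theta\to0$,
\begin{subequations}
\begin{align}
\|A-B\|^2-\|\Lambda_A-\Lambda_B\|^2&=2\theta^2\sum_{i<j}g_{ij}K_{ij}^2+O(\theta^3),\label{e:E}\\
\|[A,B]\|^2&=2\theta^2\sum_{i<j}g_{ij}^2K_{ij}^2+O(\theta^3).\label{e:C}
\end{align}
\end{subequations}
\end{lemma}

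\begin{proof}
Conjugation by $Q_A$ takes $A$ to $\Lambda_A$ and $B$ to $R\Lambda_BR^T=:\Lambda_B+Y$, which has the same norm as $\Lambda_B$. The two left-hand sides are therefore
\begin{equation}\label{e:two}
-2\sum_ia_iY_{ii}\qquad\text{and}\qquad\sum_{i\ne j}(a_i-a_j)^2Y_{ij}^2 .
\end{equation}
As the rows of $R$ are orthonormal, $b_j\delta_{ij}=\sum_lb_jR_{il}R_{jl}$, and so
\begin{equation}\label{e:key}
Y_{ij}=\sum_{l\ne j}(b_l-b_j)R_{il}R_{jl}.
\end{equation}
Insert \eqref{e:first}. If $i=j$, every factor $R_{il}$ is off-diagonal. If $i\ne j$, only the term $l=i$ is of first order. Thus
\[
Y_{ii}=\theta^2\sum_l(b_l-b_i)K_{il}^2+O(\theta^3),\qquad Y_{ij}=\theta(b_i-b_j)K_{ji}+O(\theta^2)\quad(i\ne j).
\]
Substitute these in \eqref{e:two} and pair each term with its transpose, using $K_{ij}^2=K_{ji}^2$ and $a_i(b_i-b_j)+a_j(b_j-b_i)=g_{ij}$.
\end{proof}

\begin{theorem}\label{t:angle}
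Fix $a_1>\cdots>a_n$ and $b_1>\cdots>b_n$, and put $m=\sum_{i<j}g_{ij}K_{ij}^2$ and $c=2\sum_{i<j}g_{ij}^2K_{ij}^2$. Then
\begin{equation}\label{e:bounds}
0<g_{\min}\le m\le g_{\max},\qquad 2g_{\min}^2\le c\le2g_{\max}^2,
\end{equation}
and, as $\theta=d_R(Q_A,Q_B)\to0$,
\begin{equation}\label{e:angle}
\theta^2=\frac{d_E(A,B)}{2m}+O(\theta^3),\qquad\theta^2=\frac{d_C(A,B)^2}{c}+O(\theta^3).
\end{equation}
\end{theorem}

\begin{proof}
The $g_{ij}$ with $i<j$ are positive and the weights $K_{ij}^2$ sum to one, which gives \eqref{e:bounds}. By the rearrangement inequality, $d_E$ is the modulus of the left-hand side of \eqref{e:E}. Now divide \eqref{e:E} by $2m$ and \eqref{e:C} by $c$.
\end{proof}

The formula for $d_C$ holds for distinct eigenvalues in any order, since $c\ge2\min_{i<j}g_{ij}^2>0$ in that case too.

\subsection{The normalising constants}

It remains to match $m$ and $c$ with the expressions used in~\cite{LLE}. This is only a change of notation.

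\begin{lemma}\label{l:trace}
For every $n$,
\begin{align*}
-m={}&\tr(K^2\Lambda_B\Lambda_A)-\tr(K\Lambda_AK\Lambda_B),\\
c={}&2\,\tr(\Lambda_A^2K^2\Lambda_B^2-\Lambda_A^2K\Lambda_B^2K)\\
&-4\,\tr(K\Lambda_A\Lambda_BK\Lambda_A\Lambda_B+K^2\Lambda_A^2\Lambda_B^2-K\Lambda_AK\Lambda_A\Lambda_B^2-K\Lambda_BK\Lambda_B\Lambda_A^2).
\end{align*}
If $n=3$ and $Kx=k\times x$, then $-m=k^TMk$ and $c=k^TNk$, where $M=-\mathrm{diag}(g_{23},g_{13},g_{12})$ and $N=2M^2$.
\end{lemma}

\begin{proof}
For diagonal $D$ and $E$ we have $\tr(KDKE)=-\sum_{i<j}(D_{ii}E_{jj}+D_{jj}E_{ii})K_{ij}^2$. Put $(x,y,u,v)=(a_i,a_j,b_i,b_j)$. The coefficient of $K_{ij}^2$ in the first expression is $-(xu+yv)+(xv+yu)=-g_{ij}$. In the second it is
\[
2(x^2v^2+y^2u^2-x^2u^2-y^2v^2)+4\big(2xyuv+x^2u^2+y^2v^2-xy(u^2+v^2)-uv(x^2+y^2)\big),
\]
which equals $2(x^2+y^2-2xy)(u^2+v^2-2uv)=2g_{ij}^2$. For $n=3$, use $(K_{23}^2,K_{13}^2,K_{12}^2)=(k_1^2,k_2^2,k_3^2)$.
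\end{proof}

Theorem~\ref{t:angle} and Lemma~\ref{l:trace} thus contain Lemmas 3.1, 3.2, 3.4 and 3.5 of~\cite{LLE}, the first with its denominator doubled.

\begin{remark}\label{r:pm}
As printed in~\cite[(8)]{LLE}, $d_E^-=-d_E^+$, so that $\min_\pm|d_E^\pm|=d_E$. One could instead read $d_E^-$ as the slack $\max_\sigma\sum_i(a_i-b_{\sigma(i)})^2-\|A-B\|^2$ in the upper bound. In the setting of Theorem~\ref{t:angle} this has a positive limit as $\theta\to0$, so the minimum is still $d_E$ for small angles. For oppositely ordered distinct eigenvalues the minimum is this second slack, and \eqref{e:E} gives the same formula for it with $|m|$ in place of $m$.
\end{remark}

\section{Illustrative examples}\label{s:ex}

First, let $R$ be a rotation through $\theta$ in the $(i,j)$ coordinate plane, with the eigenvalues as in Theorem~\ref{t:angle}. Then $m=g_{ij}$, and \eqref{e:two} and \eqref{e:key} give exactly
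\[
d_E=2g_{ij}\sin^2\theta,\qquad d_C^2=2g_{ij}^2\sin^2\theta\cos^2\theta .
\]
Hence $d_E/m$ is asymptotic to $2\theta^2$, and the factor of two in \eqref{e:angle} is necessary. In~\cite{LLE} it is dropped between equations (10) and (12).

Next, consider the first example of~\cite[Section 4]{LLE}, where both matrices have eigenvalues $5.34$, $4.31$ and $2.35$, and $k=(1,1,1)/\sqrt3$. Here $m\approx4.61$ and $g_{\max}\approx8.94$. Without the factor of two, the estimate $(d_E/g_{\max})^{1/2}$ is about $1.016\,\theta$ for small $\theta$, which is consistent with the error of about $1.5\%$ reported there. With it, the estimate is about $0.72\,\theta$, and is a lower bound, as intended.

\section{Errors in the computed magnetic polarizability tensor}\label{s:mpt}

\subsection{Outline of the problems}

From now on $B\subset\mathbb R^3$ is a Lipschitz object whose closure lies in a bounded convex domain $\Omega$. The parameters are the size $\alpha$, the non-dimensional frequency $\nu>0$ and the relative permeability $\mu_r>0$, with $\tilde\mu_r=\mu_r$ in $B$ and $\tilde\mu_r=1$ elsewhere. We write $(\cdot,\cdot)_U$ and $\|\cdot\|_U$ for the inner product and norm of complex $L^2(U)$. Let $V=\bm H_0(\mathrm{curl},\Omega)$, with norm $\|\cdot\|_V$. For $S=\emptyset$ or $S=B$ and $\varepsilon\ge0$, set
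\[
s(\bm u,\bm w)=(\tilde\mu_r^{-1}\curl\bm u,\curl\bm w)_\Omega,\qquad
b_\varepsilon(\bm u,\bm w)=s(\bm u,\bm w)-\im\nu(\bm u,\bm w)_S+\varepsilon(\bm u,\bm w)_{\Omega\setminus S}.
\]
Both problems in~\cite{LLE} have the form
\begin{equation}\label{e:weak}
b_\varepsilon(\bm u,\bm w)=\ell(\bm w)\qquad\text{for all }\bm w\in V,
\end{equation}
with the following data for $i=1,2,3$:
\begin{align*}
\bm u&=\tilde\bt_i^{(0)}:&S&=\emptyset,&\ell(\bm w)&=2(1-\mu_r^{-1})(\bm e_i,\curl\bm w)_B,\\
\bm u&=\bt_i^{(1)}:&S&=B,&\ell(\bm w)&=\im\nu(\bt_i^{(0)},\bm w)_B .
\end{align*}
As in the analysis of~\cite{LLE}, the source $\bt_i^{(0)}=\tilde\bt_i^{(0)}+\bm e_i\times\bm\xi$ is treated as a known field, common to all approximations (see also Remark~\ref{r:source}).

The exact fields correspond to $\varepsilon=0$. In this case both sides of \eqref{e:weak} vanish for $\bm w$ in the closed subspace
\[
G_S=\{\nabla\phi:\phi\in H_0^1(\Omega),\ \nabla\phi=\bm0\text{ in }S\},
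\]
and we impose the Coulomb gauge by seeking $\bm u$ in its orthogonal complement $X_S\subset V$. Adding an element of $G_S$ to $\bm u$ changes none of the coefficients
\begin{equation}\label{e:coef}
\begin{gathered}
\mathcal N^0_{ij}=\alpha^3\delta_{ij}\int_B(1-\mu_r^{-1})\,\dif\bm\xi+\frac{\alpha^3}4s(\tilde\bt_i^{(0)},\tilde\bt_j^{(0)}),\qquad
\mathcal R_{ij}=-\frac{\alpha^3}4s(\bt_i^{(1)},\bt_j^{(1)}),\\
\mathcal I_{ij}=\frac{\alpha^3\nu}4(\bt_i^{(1)}+\bt_i^{(0)},\bt_j^{(1)}+\bt_j^{(0)})_B
\end{gathered}
\end{equation}
of the MPT $\mathcal N^0+\mathcal R+\im\mathcal I$. A superscript $\varepsilon$ denotes the regularised solution in $V$, for $\varepsilon>0$, and a superscript $hp$ denotes its conforming finite element approximation. The same superscripts are used for the coefficients \eqref{e:coef} formed from these fields.

\subsection{Errors due to regularisation}

The following bound is quoted in~\cite{LLE}. To prove it we use the $H^1$ extension theorem, the Poincar\'e inequality and the Friedrichs inequality~\cite[Chapter I]{GR}. The last states that $\|\bm z\|_\Omega\le C\|\curl\bm z\|_\Omega$ for divergence-free $\bm z\in V$.

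\begin{lemma}\label{l:reg}
Let $\nu_0>0$. There is a constant $C_0$, depending only on $\Omega$, $B$, $\mu_r$ and $\nu_0$, such that, for $\varepsilon>0$ and $\nu\ge\nu_0$,
\begin{equation}\label{e:reg}
\|\tilde\bt_i^{(0)}-\tilde\bt_i^{(0),\varepsilon}\|_V\le C_0\varepsilon,\qquad\|\bt_i^{(1)}-\bt_i^{(1),\varepsilon}\|_V\le C_0\varepsilon\nu .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bm w\in X_S$ as $\bm z+\nabla\phi$, with $\phi\in H_0^1(\Omega)$ and $\bm z\in V$ divergence-free. Subtracting from $\phi$ its mean on each component of $S$ and extending gives $\psi\in H_0^1(\Omega)$ with $\nabla\psi=\nabla\phi$ in $S$ and $\|\nabla\psi\|_\Omega\le C\|\nabla\phi\|_S$. Since $\bm w$ is orthogonal to $\nabla(\phi-\psi)\in G_S$,
\[
\|\bm w\|_\Omega\le\|\bm z+\nabla\psi\|_\Omega\le C(\|\bm z\|_\Omega+\|\bm w\|_S)\le C(\|\curl\bm w\|_\Omega+\|\bm w\|_S).
\]
Considering real and imaginary parts, we obtain $|b_\varepsilon(\bm w,\bm w)|\ge c_0\|\bm w\|_V^2$ on $X_S$, with $c_0>0$ independent of $\varepsilon\ge0$ and $\nu\ge\nu_0$. In particular, the exact solution $\bm u$ exists, is unique and satisfies $\|\bm u\|_V\le\|\ell\|/c_0$.

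Testing \eqref{e:weak} with $G_S$ shows that the regularised solution $\bm u^\varepsilon$ also lies in $X_S$. Subtracting the two equations gives
\begin{equation}\label{e:diff}
b_\varepsilon(\bm u^\varepsilon-\bm u,\bm w)=-\varepsilon(\bm u,\bm w)_{\Omega\setminus S},
\end{equation}
and $\bm w=\bm u^\varepsilon-\bm u$ yields $\|\bm u^\varepsilon-\bm u\|_V\le\varepsilon\|\ell\|/c_0^2$. Finally, $\|\ell\|\le C$ in the first problem and $\|\ell\|\le C\nu$ in the second.
\end{proof}

\subsection{Errors due to regularisation and discretisation}

We adopt the hypothesis of~\cite{LLE} that the $hp$ refinement achieves exponential convergence in the number $N_{dof}$ of degrees of freedom:
\begin{equation}\label{e:hp}
\|\tilde\bt_i^{(0),\varepsilon}-\tilde\bt_i^{(0),hp}\|_V\le\kappa\eta,\qquad\|\bt_i^{(1),\varepsilon}-\bt_i^{(1),hp}\|_V\le\kappa\eta,\qquad\eta=\exp(-\gamma N_{dof}^\vartheta).
\end{equation}
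The positive constants $\kappa$ and $\gamma$ may depend on $\varepsilon$ and $\alpha$ and, in the second bound, on $\nu$. For given $i$ and $j$, we abbreviate $|\bm v|_U=\|\bm v_i\|_U+\|\bm v_j\|_U$.

\begin{theorem}\label{t:mpt}
Suppose that \eqref{e:hp} holds, and that \eqref{e:reg} holds, as it does whenever $\nu\ge\nu_0$. Then
\begin{subequations}
\begin{align}
|\mathcal N^0_{ij}-\mathcal N^{0,hp}_{ij}|&\le C_1\varepsilon\alpha^3\big(\varepsilon+|\curl\tilde\bt^{(0),\varepsilon}|_\Omega\big)+C_2\eta\big(\eta+|\curl\tilde\bt^{(0),hp}|_\Omega\big),\label{e:Nb}\\
|\mathcal R_{ij}-\mathcal R^{hp}_{ij}|&\le C_1\varepsilon\nu\alpha^3\big(\varepsilon\nu+|\curl\bt^{(1),\varepsilon}|_\Omega\big)+C_2\eta\big(\eta+|\curl\bt^{(1),hp}|_\Omega\big),\label{e:Rb}\\
|\mathcal I_{ij}-\mathcal I^{hp}_{ij}|&\le C_1\varepsilon\nu^2\alpha^3\big(1+\varepsilon\nu+|\bt^{(1),\varepsilon}|_B\big)+C_2\eta\big(1+\eta+|\bt^{(1),hp}|_B\big).\label{e:Ib}
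\end{align}
\end{subequations}
Here $C_1$ depends only on $C_0$, $\Omega$, $B$ and $\mu_r$. The constant $C_2$ is independent of $N_{dof}$, and in \eqref{e:Nb} both $C_2$ and $\gamma$ are independent of $\nu$.
\end{theorem}

\begin{proof}
Let $q$ be a positive semi-definite Hermitian form with seminorm $\|\cdot\|_q$. If $\|\bm u_l-\bm v_l\|_q\le\rho$ for $l=i,j$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:gram}
|q(\bm u_i,\bm u_j)-q(\bm v_i,\bm v_j)|=|q(\bm u_i-\bm v_i,\bm u_j)+q(\bm v_i,\bm u_j-\bm v_j)|\le\rho\,(\rho+\|\bm v_i\|_q+\|\bm v_j\|_q).
\end{equation}
Apart from a sign and a fixed additive constant, each coefficient in \eqref{e:coef} is $\beta\,q(\bm v_i,\bm v_j)$, where
\[
\begin{array}{c|cccc}
&\beta&q&\bm v&\rho\\\hline
\mathcal N^0&\alpha^3/4&s&\tilde\bt^{(0)}&C\varepsilon\\
\mathcal R&\alpha^3/4&s&\bt^{(1)}&C\varepsilon\nu\\
\mathcal I&\alpha^3\nu/4&(\cdot,\cdot)_B&\bt^{(1)}+\bt^{(0)}&C\varepsilon\nu
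\end{array}
\]
Apply \eqref{e:gram} to the exact and regularised fields, with the tabulated $\rho$ given by \eqref{e:reg}. Apply it again to the regularised and discrete fields, with $\rho=C\kappa\eta$, and add. The result follows since $\|\bm v\|_s\le C\|\curl\bm v\|_\Omega$ and $\|\bt_l^{(0)}\|_B\le C$.
\end{proof}

\begin{remark}
This is Theorem 5.5 of~\cite{LLE}, under the same two bounds on the fields. There, \eqref{e:Nb} is printed with $\varepsilon\nu$ in place of $\varepsilon$, although $\mathcal N^0$ does not depend on $\nu$ and their Lemma 5.3 has $\varepsilon$. The printed form follows from ours for $\nu\ge\nu_0$, since $\varepsilon\le\varepsilon\nu/\nu_0$.
\end{remark}

\begin{remark}\label{r:source}
For $\nu\ge\nu_0$ the theorem remains true if the source is also replaced by $\bt^{(0),\varepsilon}$ and $\bt^{(0),hp}$, as in a computation. The right-hand side of \eqref{e:diff} then gains $\im\nu(\bt_i^{(0),\varepsilon}-\bt_i^{(0)},\bm w)_B$, a functional of norm at most $C\varepsilon\nu$, so \eqref{e:reg} persists. In the last row of the table, the two errors in $\bm v$ grow by at most $C_0\varepsilon\le C\varepsilon\nu$ and $\kappa\eta$, on taking the larger $\kappa$ and smaller $\gamma$ in \eqref{e:hp}. Also $\|\bt_l^{(0),\varepsilon}\|_B\le C$ by coercivity, and so $\|\bt_l^{(0),hp}\|_B\le C+\kappa\eta$.
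\end{remark}

\section{Conclusion}

For fixed distinct eigenvalues in decreasing order, both small-angle formulae of~\cite{LLE} follow, in every dimension, from the identity \eqref{e:key} and a first-order description of the rotation. The formula for $d_E$ requires an additional factor of two. Given the bounds on the fields, the three error estimates for the MPT follow from the single inequality \eqref{e:gram}. Of those bounds, we have proved the one for regularisation when $\nu\ge\nu_0>0$, while exponential convergence of the discretisation remains a hypothesis, as it is in~\cite{LLE}.

\appendix
\section{The regularisation constant at low frequency}\label{s:app}

We show that neither $C_0$ nor $C_1$ can in general be chosen independently of $\nu$ as $\nu\to0$. Fix $\varepsilon>0$, and take $\mu_r=1$ and $B=(-\frac12,\frac12)\times(-\frac14,\frac14)^2$. Then $\tilde\bt_3^{(0)}=\bm0$ and the source is $\bm f=\bm e_3\times\bm\xi$. Put $\bm u=\bt_3^{(1)}$ and $\bm u^\varepsilon=\bt_3^{(1),\varepsilon}$.

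Testing \eqref{e:weak} with the solution itself, and taking imaginary and then real parts, gives
\begin{equation}\label{e:en}
\|\bm u^\varepsilon\|_B^2=-\mathrm{Re}\,(\bm f,\bm u^\varepsilon)_B,\qquad\|\curl\bm u^\varepsilon\|_\Omega^2+\varepsilon\|\bm u^\varepsilon\|_{\Omega\setminus B}^2\le\nu\|\bm f\|_B^2 .
\end{equation}
The first identity also holds for $\bm u$, and therefore
\[
\mathcal I^\varepsilon_{33}-\mathcal I_{33}=\frac{\alpha^3\nu}4\big(\|\bm u\|_B^2-\|\bm u^\varepsilon\|_B^2\big).
\]
Choose smooth $\bm F$ and $\phi$, compactly supported in $\Omega$, which equal $-\frac12|\bm\xi|^2\bm e_3$ and $\xi_1\xi_2$ near $\overline B$. As $\curl\bm F=\bm f$ in $B$, \eqref{e:en} shows that
\[
(\bm f,\bm u^\varepsilon)_B=(\bm F,\curl\bm u^\varepsilon)_\Omega-(\curl\bm F,\bm u^\varepsilon)_{\Omega\setminus B}\to0,
\]
and hence $\|\bm u^\varepsilon\|_B\to0$ as $\nu\to0$. On the other hand, testing the exact problem with $\nabla\phi$ gives
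\[
(\bm u,\nabla\phi)_B=-(\bm f,\nabla\phi)_B=-\int_B(\xi_1^2-\xi_2^2)\,\dif\bm\xi\ne0,
\]
so $\|\bm u\|_B$ is bounded below independently of $\nu$.

Thus $\|\bm u-\bm u^\varepsilon\|_V$ does not tend to zero with $\nu$, and $\mathcal I^\varepsilon_{33}-\mathcal I_{33}$ is bounded below by a positive multiple of $\nu$ for small $\nu$. With constants independent of $\nu$, the first would be $O(\nu)$ by \eqref{e:reg}. The second would be $O(\nu^2)$ by the regularisation term in \eqref{e:Ib}, which is the term that remains as $N_{dof}\to\infty$.

\end{document}
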